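# A SHORT PROOF OF THE HALL–KERKYACHARIAN–PICARD BOUND FOR BLOCK THRESHOLDED WAVELET ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hall, Kerkyacharian and Picard (1999) studied block thresholding in regression with equally spaced design and normal errors. Their main theorem gives the rate $n^{-2s/(2s+1)}$ over classes of functions that have smoothness $s$ apart from a limited number of irregularities. We give a short, elementary proof. One sum of local polynomial approximation errors controls both the thresholding error and the sampling error, and no Coiflet property is used. The result is a finite-sample bound that allows any number of irregularities. It yields the theorem once a sign is corrected in the printed growth condition on that number; with the printed sign, we show that the stated rate can be unattainable by any estimator. When $n$ is not a power of two, the data are first transferred to a dyadic grid.

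*Key words and phrases:* Block thresholding, convergence rate, Marchaud inequality, nonparametric regression, oracle inequality, wavelet.

## 1. Introduction

Thresholding wavelet coefficients in blocks removes the logarithmic factor that usually appears in the risk of term-by-term rules. Hall, Kerkyacharian and Picard (1999), henceforth HKP, established this over a class $\mathcal H$ whose members may have jumps, chirps and Doppler oscillations. Their proof divides the risk into four terms and obtains nine further sums from two of them. It also uses a concentration inequality for Gaussian processes, and the vanishing moments of a Coiflet.

In this paper we prove their theorem in three steps. A pathwise inequality bounds the error in one block. A one-step recursion bounds the error caused by sampling. Both errors are dominated by the same quantity $R(g)$, which on $\mathcal H$ reduces to geometric series.

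The closest earlier work is that of Cai (1999, 2002). Extending the oracle approach of Donoho and Johnstone (1994), he obtained oracle inequalities for James–Stein and hard block rules, with blocks of length about $\log n$, and deduced exact rates over Besov balls and classes of type $\mathcal H$. The reduction to a sum of blockwise minima is his. Our pathwise inequality is the vector form of one used for single coefficients by Delyon and Juditsky (1996). Together with one moment generating function, it replaces any calculation with the noncentral distribution of a block. For a treatment of $L^p$ risk by concentration inequalities, see Chesneau (2007).

What we believe to be new is the treatment of sampling. The usual argument compares sample values with scaling coefficients through the moments of a Coiflet, and then bounds the omitted levels separately. (Donoho and Johnstone (1999) give a detailed analysis of sampled data for Besov balls.) We show that both errors together are at most a constant multiple of $R(g)+n^{-1}$, for every bounded $g$. Thus the sum needed for thresholding is the only one that has to be evaluated. The recursion behind this is a discrete version of Marchaud's inequality; see DeVore and Lorentz (1993, Chapter 2).

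One hypothesis of HKP must be corrected. They allow the number of irregularities to be $O(n^{\kappa+\delta})$ for all $\delta>0$, where $\kappa$ is defined in Section 4. Under that condition their theorem is false. It is true with $O(n^{\kappa-\delta})$ for some $\delta>0$, and under a weaker logarithmic condition.

Section 2 will define the estimator, and Section 3 the class $\mathcal H$. The results are stated in Section 4 and proved in Section 5.

## 2. Model and Estimator

We observe
$$Y_m=g(m/n)+\epsilon_m,\qquad 1\le m\le n,$$
where $n\ge3$ and the $\epsilon_m$ are independent $N(0,\sigma^2)$. The function $g$ is measurable and is taken to be zero outside $[0,1]$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, so our upper bounds also hold for the loss on $[0,1]$.

Let $\phi$ and $\psi$ be the orthonormal scaling function and wavelet of a multiresolution analysis (Daubechies (1992), Chapter 5). Assume that both vanish outside $[0,v]$, that $\int\phi=1$, and that $\psi$ is orthogonal to polynomials of degree less than $N$, where $N\ge1$. Then $v\ge1$, by the Cauchy–Schwarz inequality, and
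$$\sum_j\phi(x-j)=1\quad\text{almost everywhere}.\tag{2.1}$$
Indeed, this periodic function has integral $1$ over $[0,1]$, and by orthonormality so has its square.

Put $\phi_{ij}(x)=2^{i/2}\phi(2^ix-j)$, and define $\psi_{ij}$ likewise. Both vanish outside the *cell*
$$I_{ij}=[\,j2^{-i},(j+v)2^{-i}\,].$$
Let $V_i$ be the closed span of the $\phi_{ij}$. Choose $i_0$ and $L=2^{i_1}$ so that $2^{i_0-1}\le n^{1/(2N+1)}\le 2^{i_0}$ and $n\le L<2n$. Let $m(j)$ be the integer nearest to $nj/L$, with ties rounded up, and set
$$\widehat G=L^{-1/2}\sum_{j=1}^{L}Y_{m(j)}\,\phi_{i_1j},\qquad \hat\beta_{ij}=\langle\widehat G,\psi_{ij}\rangle .$$

Given an integer $l\ge1$, let $\sum_{(ik)}$ denote summation, at level $i$, over the block $(k-1)l<j\le kl$. For a threshold constant $c$, the estimator is
$$\hat g=\mathrm{Proj}_{V_{i_0}}\widehat G+\sum_{i=i_0}^{i_1-1}\sum_k\Big(\sum\nolimits_{(ik)}\hat\beta_{ij}\psi_{ij}\Big)\,I\Big(\sum\nolimits_{(ik)}\hat\beta_{ij}^2>cl/n\Big).\tag{2.2}$$

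When $n$ is a power of two, which is the case that HKP write out, $m(j)=j$ and (2.2) is exactly their estimator (2.4). For other $n$ their formula would place $Y_m$ at $m/L$ instead of $m/n$, so some adjustment is needed. We have given each dyadic site the nearest observation. No observation is used more than twice, since $L/n<2$.

## 3. The Class of Functions

For bounded $g$, define
$$e_{ij}=\min_{\deg P<N}\ \sup_{x\in I_{ij}}|g(x)-P(x)|,$$
and let $P_{ij}$ be a polynomial attaining the minimum. The class $\mathcal H=\mathcal H(s_1,s_2,\gamma,C_1,C_2,C_3,N,v)$ consists of those $g$ for which, at each level $i\ge0$, there is a set $S_i$ of at most $C_32^{i\gamma}$ integers such that
$$e_{ij}\le C_12^{-is_1}\quad(j\in S_i),\qquad e_{ij}\le C_22^{-is_2}\quad(j\notin S_i).\tag{3.1}$$
HKP also require the polynomial to agree with $g$ at the left end of the cell, which can only make the class smaller. Of the parameters, only $C_3$ may depend on $n$.

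Members of $\mathcal H$ are bounded by a constant $A=A(C_1,C_2,N,v)$. To see this, put $C_0=\max(C_1,C_2)$. If $v>1$ then $|P_{00}|\le C_0$ on $(1,v]$, where $g$ vanishes. This bounds $P_{00}$, and hence $g$, on $[0,1]$. If $v=1$ then $\psi$ is the Haar wavelet and $N=1$, so that $|g(x)|\le|g(x)-g(0)|+|g(0)-g(-1)|\le4C_0$ on $[0,1]$.

We shall measure the difficulty of estimating $g$ by
$$R(g)=\sum_{i=0}^{i_1}\sum_k\min\Big(\frac ln,\ 2^{-i}\sum\nolimits_{(ik)}e_{ij}^2\Big).\tag{3.2}$$

## 4. Main Results

Throughout, the model and wavelets are those of Section 2. We use the conditions
$$c=48V^2\ \text{ with } V\ge\sigma,\qquad 0\le s_1\le s_2<N,\qquad 0\le\gamma<\frac{2s_1+1}{2s_2+1},\tag{C}$$
which are those of HKP apart from the choice of $l$ and the growth of $C_3$. Put
$$r_n=n^{-2s_2/(2s_2+1)},\qquad \rho=\frac{\gamma}{2s_1+1},\qquad \kappa=\frac1{2s_2+1}-\rho .$$
Let $\lambda_n=\log n$ if $\gamma=0$, and $\lambda_n=1$ otherwise.

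**Theorem 4.1.** *Assume* (C), *and let $C_1,C_2>0$. There is a constant $K=K(s_1,s_2,\gamma,C_1,C_2,V,N,v)$ such that, for all $n\ge3$, $l\ge\log n$ and $C_3\ge0$,*
$$\sup_{g\in\mathcal H}E\|\hat g-g\|^2\le K\Big\{r_n+\frac{l\log n}{n}+C_3\lambda_n\Big(\frac ln\Big)^{1-\rho}\Big\}.\tag{4.1}$$
*In particular, let $l$ be $(\log n)^2$ rounded to an integer. If $C_3=O(n^{\kappa-\delta})$ for some $\delta>0$, or merely $C_3=o\{n^\kappa/(\log n)^3\}$, then*
$$\sup_{g\in\mathcal H}E\|\hat g-g\|^2\le n^{-2s_2/(2s_2+1)}\{K+o(1)\}.\tag{4.2}$$

Inequality (4.2) is the conclusion of HKP's Theorem 4.1. We shall derive it from a bound that involves no function class.

**Proposition 4.1.** *If $|g|\le A$, $c\ge48\sigma^2$ and $l\ge\log n$, then*
$$E\|\hat g-g\|^2\le C\{R(g)+(2^{i_0}+l)/n\},$$
*where $C$ depends only on $A$, $c$, $N$ and $v$.*

**Remark 4.1.** *The growth of $C_3$.* The printed hypothesis of HKP is that $C_3=O(n^{\kappa+\delta})$ for all $\delta>0$. This appears to be a slip of sign, since their own bound (5.10) is of order $C_3\,l\,n^{-\kappa}r_n$. Under the printed hypothesis, with $l$ as in (4.2), inequality (4.1) gives risk $O(r_nn^\delta)$ for every $\delta>0$. The next result shows that (4.2) itself can fail.

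**Proposition 4.2.** *Let $s_1=\gamma=0$, $0<s_2<N$ and $C_1,C_2,\sigma>0$. There is a sequence $C_3=O(n^\kappa\log n)$ such that, for all large dyadic $n$, every estimator has maximum risk over $\mathcal H$, for squared error on $[0,1]$, at least a positive constant times $r_n\log n$.*

**Remark 4.2.** *Edges.* We impose (3.1) on the extension of $g$ by zero, in keeping with the examples of HKP. Suppose instead that approximation is required only on $I_{ij}\cap[0,1]$. The class then contains all constants, so we add the assumption $|g|\le A$. At most $2(v+1)$ cells per level contain $0$ or $1$, and each adds at most $l/n$ to $R(g)$. Theorem 4.1 therefore remains true, with $K$ depending also on $A$.

## 5. Proofs

**Proof of Proposition 4.1.** Here $C$ denotes constants depending only on $A,c,N,v$, and $|\cdot|$ is the Euclidean norm. Write $\widehat G=G+Z$, where $G=E\widehat G$. The functions $g$, $G$ and $Z$ vanish outside $[0,v+1]$. Consequently,
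$$\text{at level } i, \text{ only a run of at most } C2^i \text{ consecutive indices } j \text{ contributes.}\tag{5.1}$$

*Part (a): One block.*

**Lemma 5.1.** *Let $t>0$ and $\theta\in\mathbb R^l$. Let $z$ be a centred normal vector whose covariance matrix has no eigenvalue above $t^2/(24l)$. Then $\hat\theta=(\theta+z)I(|\theta+z|>t)$ satisfies*
$$E|\hat\theta-\theta|^2\le3\min(|\theta|^2,t^2)+3t^2e^{-l}.$$

**Proof.** Thresholding moves a vector by at most $t$, so $|\hat\theta-\theta|\le t+|z|$. This is at most $3|z|$ if $|z|>t/2$, and at most $3t/2$ otherwise. In the second case we also have $|\hat\theta-\theta|\le|\theta|$: there is equality if the block is discarded, and if it is kept then $|\theta|>t-|z|\ge|z|$. Therefore
$$|\hat\theta-\theta|^2\le\min(|\theta|^2,\tfrac94t^2)+9|z|^2I(|z|>t/2).$$

Put $W=24l|z|^2/t^2$. It is a sum of $l$ independent $\chi_1^2$ variables with weights in $[0,1]$, so $Ee^{W/4}\le2^{l/2}$. If $|z|>t/2$ then $W>6l$, and
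$$4|z|^2/t^2=W/(6l)\le e^{(W-6l)/(6l)}\le e^{(W-6l)/4}.$$
Hence $E\{|z|^2I(|z|>t/2)\}\le\frac14t^2\,2^{l/2}e^{-3l/2}\le\frac14t^2e^{-l}$. ∎

*Part (b): The sampling error.*

**Lemma 5.2.** *If $|g|\le A$ then $\|G-g\|^2\le C\{R(g)+n^{-1}\}$.*

**Proof.** Let $w_{ij}=2^{-i}\sup_{I_{ij}}|P_{ij}'|$. By equivalence of norms and rescaling, every polynomial $Q$ of degree less than $N$ satisfies $2^{-i}\sup_{I_{ij}}|Q'|\le C\sup_{I_{ij}}|Q|$. In particular $\sum_jw_{0j}^2\le C$, by (5.1) and because $|P_{0j}|\le2A$ on $I_{0j}$.

If $j'=2j$ or $2j+1$ then $I_{i+1,j'}\subseteq I_{ij}$, so $|P_{i+1,j'}-P_{ij}|\le2e_{ij}$ on the smaller cell. It follows that $w_{i+1,j'}\le\frac12w_{ij}+Ce_{ij}$, whence $w_{i+1,j'}^2\le\frac12w_{ij}^2+Ce_{ij}^2$. Summing over both values of $j'$ and over $j$ gives
$$\sum_jw_{i+1,j}^2\le\sum_jw_{ij}^2+C\sum_je_{ij}^2 .$$
The oscillation $\omega_j$ of $g$ on $I_{i_1j}$ is at most $2e_{i_1j}+vw_{i_1j}$. Iterating the last display, we obtain
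$$\frac1n\sum_j\omega_j^2\le\frac Cn+C\sum_{i=0}^{i_1}\sum_k\frac1n\sum\nolimits_{(ik)}e_{ij}^2\le\frac Cn+CR(g).\tag{5.2}$$
The final step holds because $e_{ij}\le A$ and $1/n\le2\cdot2^{-i}$, so that each block sum is bounded by a multiple of either entry of the minimum in (3.2).

Now $G(x)=\sum_{j\in\mathbb Z}g(y_j)\phi(Lx-j)$ with $|y_j-j/L|\le1/L$. Here $y_j=m(j)/n$ for $1\le j\le L$, and for other $j$ we take $y_j$ outside $[0,1]$. By (2.1), almost everywhere,
$$G(x)-g(x)=\sum_j\{g(y_j)-g(x)\}\,\phi(Lx-j).$$
At most $v+1$ terms are nonzero, and in each of them $x\in I_{i_1j}$. The point $y_j$ lies in $I_{i_1,j-1}$ or $I_{i_1j}$, and these cells share the point $j/L$. Thus $|g(y_j)-g(x)|\le\omega_{j-1}+\omega_j$. The Cauchy–Schwarz inequality gives $\|G-g\|^2\le4(v+1)L^{-1}\sum_j\omega_j^2$, and (5.2) completes the proof. ∎

*Part (c): Adding the blocks.* Put $t^2=cl/n$. Each $\epsilon_m$ occurs at most twice in $Z$. Hence, by Bessel's inequality, for $\|f\|=1$,
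$$\operatorname{var}\langle Z,f\rangle\le\frac{2\sigma^2}{L}\sum_j\langle\phi_{i_1j},f\rangle^2\le\frac{2\sigma^2}n\le\frac{t^2}{24l}.$$
So Lemma 5.1 applies to every block $b$ in (2.2). Let $\theta_b$ and $\beta_b$ be the vectors of wavelet coefficients of $G$ and $g$ in that block. Both $\hat g$ and $G$ lie in $V_{i_1}$, and by (5.1) at most $Cn$ blocks contribute. Parseval's identity therefore gives
$$E\|\hat g-G\|^2\le C2^{i_0}/n+3\sum_b\min(|\theta_b|^2,t^2)+Cnt^2e^{-l},$$
where the first term accounts for $\mathrm{Proj}_{V_{i_0}}Z$. The last term is at most $Cl/n$, since $l\ge\log n$.

For the middle term, Bessel's inequality gives
$$\sum_b\min(|\theta_b|^2,t^2)\le2\sum_b\min(|\beta_b|^2,t^2)+2\|G-g\|^2 .$$
The vanishing moments of $\psi$ imply $\langle g,\psi_{ij}\rangle^2=\langle g-P_{ij},\psi_{ij}\rangle^2\le v2^{-i}e_{ij}^2$, so the sum on the right is at most $CR(g)$. The proposition follows from Lemma 5.2 and the inequality $\|\hat g-g\|^2\le2\|\hat g-G\|^2+2\|G-g\|^2$. ∎

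**Proof of Theorem 4.1.** Constants may now depend on the same parameters as $K$. Since $\mathcal H$ is uniformly bounded and $2^{i_0}/n\le2r_n$, by Proposition 4.1 it suffices to bound $R(g)$.

The map $x\mapsto\min(l/n,x)$ is subadditive. At level $i$ we may therefore treat each $j\in S_i$ singly, and the other indices together. By (5.1), the latter number at most $C2^i$ and occupy at most $C2^i/l+2$ blocks. Using (3.1),
$$R(g)\le C\sum_{i=0}^{i_1}\Big\{\frac ln+\min\Big(\frac{2^i}n,\,2^{-2s_2i}\Big)+C_3\min\Big(\frac ln2^{\gamma i},\,2^{-(2s_1+1-\gamma)i}\Big)\Big\}.$$
There are at most $C\log n$ levels, so the first terms total at most $Cl(\log n)/n$.

For $a,p,q>0$, summing geometric series on either side of the crossing point gives
$$\sum_i\min(a2^{pi},2^{-qi})\le C(p,q)\,a^{q/(p+q)}.$$
The second terms thus total at most $Cr_n$, and the third at most $CC_3(l/n)^{1-\rho}$, except in two cases. If $s_2=0$, use $\sum_{i\le i_1}2^i/n\le4=4r_n$ instead. If $\gamma=0$, bound each third term by $C_3l/n$, which produces the factor $\lambda_n$. This proves (4.1).

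Finally, $n^{\rho-1}=r_nn^{-\kappa}$, and $\lambda_nl^{1-\rho}=O\{(\log n)^3\}$ when $l\sim(\log n)^2$. Under the stated condition on $C_3$, the last two terms in (4.1) are $o(r_n)$, which gives (4.2). ∎

**Proof of Proposition 4.2.** Let $M$ be the power of two with $n^\kappa\log n\le M<2n^\kappa\log n$. Put $h=\sigma(M/n)^{1/2}$ and $C_3=(v+1)(M+1)$. Since $\kappa<1$, for large dyadic $n$ we have $h\le C_1$, and $M$ divides $n$.

Let $g$ equal $h\xi_k$ on $((k-1)/M,k/M]$ for $1\le k\le M$, where $\xi_k\in\{0,1\}$. At each level, at most $C_3$ cells contain one of the points $0,1/M,\dots,1$. On these cells $g$ oscillates by at most $h$, and on all others it is constant. So $g$ belongs to $\mathcal H$, also under the definition of HKP.

Take the $\xi_k$ to be independent fair bits. The posterior law of $\xi_k$ depends only on the mean of the $n/M$ observations in the $k$th interval. Given $\xi_k$, this mean divided by $h$ is $N(\xi_k,1)$. Let $b_0>0$ be the Bayes squared error for estimating a fair bit from one such observation. The Bayes risk for $g$ is then $b_0h^2\ge b_0\sigma^2r_n\log n$, and this bounds the maximum risk of every estimator from below. ∎
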